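# ALIGNMENT GATES CHANGE THE SAMPLE EXPONENT OF MOMENTUM SGD IN SINGLE-INDEX MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Alignment-gated momentum (AGAM) multiplies the momentum used in each step by a function of one cosine. We prove that such a gate can reduce the number of samples needed to learn a feature by a polynomial factor. We study one weight-normalized neuron, trained in one pass on a Gaussian single-index model in dimension $d$ with generative exponent $k_\star$. With the absolute loss and suitable fixed output parameters, a steep gate centered at the cosine's pure-noise value recovers the hidden direction from $\tilde O(d^{\max(1,k_\star/2)})$ samples. This is the exponent of the statistical-query lower bound. With the square loss, suitable output parameters and a large fixed batch, unmodified AGAM-SGD recovers the direction of every nonconstant polynomial link from $\tilde O(d)$ samples. In contrast, ungated linear methods with coefficients in an exponentially wide range need $\tilde\Omega(d^{k-1})$ samples, where $k\ge k_\star$ is the information exponent of the loss. Under a small-step condition, smooth gates of slope at most $\sqrt d$ that probe the stale buffer need $\tilde\Omega(d^{\min(k-1,k_\star)})$ samples.

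## 1 INTRODUCTION

Several recent optimizers use the agreement between gradient and momentum to control each step. AGAM (Anonymous, 2027) keeps the heavy-ball buffer intact and scales its contribution by $(1+s_t)/2$. Here $s_t$ is the cosine between the gradient and the *updated* buffer, which already contains that gradient. Its authors report better test accuracy than tuned momentum, and worse accuracy when the *stale* buffer is probed instead.

Their theory leaves generalization open, and their measurements give reason for doubt. The mean gate settles near $(1+\sqrt{1-\beta^2})/2$, the value produced by pure Gaussian noise, and a constant gate is just quasi-hyperbolic momentum. So can an alignment gate learn from fewer samples than every tuning of ordinary momentum? If it can, does the choice of probe matter?

**Our approach.** We answer both questions in the Gaussian single-index model, where the sample cost of feature learning can be determined. A gate on the updated buffer sets the weight of a sample *after* that sample has entered the buffer. The update is therefore biased, as Anonymous (2027, Appendix I) observes in a scalar example. We compute this bias in high dimension and show that it can carry far more signal than the gradient.

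**Our Key Contributions:**

- **Optimal exponent:** On the absolute loss, a recentered gate attains the exponent $\max(1,k_\star/2)$ for every single-index model with finite $k_\star$ (Theorem 1).
- **The published method:** On the square loss, under moment conditions, AGAM-SGD attains $\max(1,k_\star-1)$. This equals one for polynomial links (Theorem 2).
- **Separation from tuning:** Step sizes, momentum, weight decay and averaging cannot beat $k-1$, even with exponentially large coefficients (Theorem 3).
- **Separation of the probes:** For small steps and $k_\star\ge3$, our upper bounds are tight at each gate slope. For small steps, the stale probe cannot beat $\min(k-1,k_\star)$ (Theorem 4).

The upper bounds use an absolute-value neuron with a suitable bias and output weight. Theorem 2 also needs a large fixed batch.

## 2 Related Work

### 2.1 Momentum and Alignment-Aware Methods

Quasi-hyperbolic momentum (Ma & Yarats, 2019) mixes the gradient and the buffer with fixed weights. Wang et al. (2024) show that at small learning rates SGD behaves similarly with and without momentum. TAM (Malviya et al., 2024) probes the stale buffer, cautious optimizers (Liang et al., 2024) mask conflicting coordinates, and Magma (Joo et al., 2026) scales blocks by an alignment score. We know of no earlier result in which an alignment rule improves a sample exponent. Transient gating, the updated probe and the reference value $\sqrt{1-\beta^2}$ are taken from Anonymous (2027).

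### 2.2 Single-Index Models

Ben Arous et al. (2021) established the exponent $\max(1,k-1)$ for online spherical SGD with small steps, and we use their drift-and-martingale approach. Barzilai & Shamir (2026) proved a corresponding lower bound for standard SGD on general architectures, under a step-size restriction. Theorem 3 shares their comparison with an isotropic random walk. It treats one neuron, but allows general linear memory and large steps.

Damian et al. (2024) introduced $k_\star$, proved statistical-query and low-degree lower bounds of order $d^{k_\star/2}$, and matched them using a partial-trace estimator. Transforming the label is known to help with polynomials (Chen & Meka, 2020). Such transformations also arise from reusing batches (Dandi et al., 2024; Lee et al., 2024), changing the loss (Joshi et al., 2024), and alternating between layers (Tsiolis et al., 2025).

Gradient methods reach $d^{k_\star/2}$ by combining a suitable loss with smoothing or weight perturbation (Damian et al., 2023; Chen et al., 2025). Joshi et al. (2025) explain the role of the input norm in this rate. The optimal exponent is thus known. Our contribution is that a scalar cosine gate on heavy-ball momentum produces both label transformation and the gain of smoothing, and that the size of both effects depends on the probe.

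## 3 Method: Gated Momentum in a Single-Index Model

### 3.1 The Learning Problem

Let $x\sim\mathcal N(0,I_d)$ and $z_\star=\langle w_\star,x\rangle$ for an unknown unit vector $w_\star$. The label $y\in\mathbb R$ has a fixed conditional law given $z_\star$. With $\mathrm{He}_j$ the probabilists' Hermite polynomials, the *generative exponent* is
$$k_\star=\min\{j\ge1:\ \mathbb E[\mathrm{He}_j(z_\star)\mid y]\not\equiv0\},$$
which we assume finite.

For a parameter $\theta$, put $w=\theta/\|\theta\|$, $z=\langle w,x\rangle$ and $\alpha=\langle w,w_\star\rangle$. A loss $\ell(z,y)$ has *residual* $a=-\partial_z\ell$ and sample gradient $-a(x-zw)/\|\theta\|$. We write $\mathbb E_\alpha$ for expectation at overlap $\alpha$. Under $\mathbb E_0$, $z$ is independent of $(z_\star,y)$. The *information exponent of the loss* is
$$k=\min\{j\ge1:\ \mathbb E_0[a\,\mathrm{He}_{j-1}(z)\mathrm{He}_j(z_\star)]\neq0\}\ \ge\ k_\star .$$
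If this set is empty, our lower bounds hold for every finite $k$.

**Assumption 1.** *At $\alpha=0$, $a\ne0$ almost surely. Either $a$ is bounded, or $|a|\le C(1+|z|+|y|)^C$ and $\mathbb E\exp(|y|^{1/C})<\infty$ for some $C$.*

The lower bounds hold for every such loss. The upper bounds use the predictor
$$\hat y=b+\omega\,\sigma(z),\qquad \sigma(z)=|z-z_0|,$$
where $b,\omega$ are fixed and $z_0>0$ is small enough in terms of $k_\star$. For the square loss, $k$ is at least the index of the first nonzero Hermite coefficient of $\mathbb E[y\mid z_\star]-\mathbb Ey$. It can be arbitrarily large among polynomial links.

### 3.2 Gates and Probes

Start with $\theta_1$ uniform on the unit sphere and $m_0=0$. Let $g_t$ be the mean gradient on a fresh batch of size $B$, and fix $\beta\in(0,1)$. Gated momentum is
$$m_t=\beta m_{t-1}+g_t,\qquad u_t=g_t+\phi(s_t)\,\beta m_{t-1},\qquad \theta_{t+1}=\theta_t-\eta u_t .$$
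The *updated probe* is $s_t=\cos(g_t,m_t)$, and the *stale probe* is $s_t=\cos(g_t,m_{t-1})$.

A *gate of slope* $\lambda\in[1,\sqrt d]$ is a smooth map $\phi:[-1,1]\to[0,1]$ with $|\phi^{(n)}|\le C_n\lambda^n$ for all $n$, where $C_n$ does not depend on $d$. We use two gates, both with the updated probe.

- **AGAM-SGD** has $\phi(s)=(1+s)/2$ and $\lambda=1$.
- The **centered gate** is $\phi(s)=\Phi(\lambda(s-\bar s)-\tau)$, where $\bar s=\sqrt{1-\beta^2}$ and $\Phi$ is the standard normal distribution function.

Only $T$, $\eta$ and the gate vary with $d$. The symbol $\tilde O$ hides powers of $\log d$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability smaller than every power of $1/d$. We call quantities this small *negligible*.

### 3.3 Design Rationale

This subsection is informal. Successive gradients are nearly orthogonal, so the updated cosine is close to $\|g_t\|/\|m_t\|$. A sample with a large gradient therefore lowers the next gates, and with them its own weight.

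Its squared gradient norm is proportional to $a^2(\xi^2+\|\chi\|^2)$, where $\xi$ is the component of $x$ pointing toward $w_\star$ and $\chi$ is irrelevant noise. The dependence on $a^2$ transforms the residual nonlinearly, which replaces $k$ by $k_\star$.

If $|a|$ is constant, the cosine stays within $O(d^{-1/2})$ of $\bar s$, and a steep gate centered there responds to $\xi^2$ with strength $\lambda/d$. Each factor $\xi^2$ removes a factor $\alpha^2$ from the signal. The signal thus grows from $\alpha^{k_\star-1}$ to at least $\alpha(\lambda/d)^{(k_\star-2)/2}$.

The stale probe suppresses both effects. A fresh gradient has a nearly uniform direction, so its cosine with the old buffer has nearly the same law whatever that buffer contains.

## 4 Theoretical Evaluation

We ask four questions. **Q1:** How few samples can a gate use? **Q2:** What does the published gate achieve? **Q3:** Can tuning replace the gate? **Q4:** Do the slope and the probe matter?

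**Protocol.** Let $\Pi$ be the projection orthogonal to $\theta_1$. A method *learns with budget $n$* if there are constants $A,p_0,\alpha_\star>0$ such that, for large $d$, $T=\lceil n\log^{2A+3}d\rceil$ and $\eta=(Td)^{-1/2}\log^{-A}d$:

1. With probability at least $p_0$, $\alpha_T\ge\alpha_\star$, and $\|\Pi\theta_t\|\ge\alpha_\star/2$ for some $t\le T$.
2. W.o.p., if $\|\Pi\theta_t\|\ge\alpha_\star/2$ for some $t\le T$, then $\Pi\theta_t/\|\Pi\theta_t\|=\pm w_\star+o(1)$ at the first such time.

The condition in item 2 is observable. Hence $\lceil\log d\rceil$ independent runs recover $\pm w_\star$ with error $o(1)$ and probability $1-o(1)$, using $\tilde O(n)$ samples. Define
$$n_\lambda=d\,(d/\lambda)^{(k_\star-2)_+},\qquad\text{so that}\quad n_1=d^{\max(1,k_\star-1)},\quad n_{\sqrt d}=d^{\max(1,k_\star/2)} .$$

### 4.1 The Centered Gate

**Theorem 1 (Q1).** *Consider any single-index model with finite $k_\star$. Fix $\beta\in(0,1)$, $\tau\ge2\sqrt{k_\star}$ and $\lambda=d^\vartheta$ with $0<\vartheta\le1/2$. There is a nonempty open interval such that, for all but countably many $b$ in it and every small enough $\omega\ne0$ of a suitable sign, the centered gate with $B=1$ and loss $|y-\hat y|$ learns with budget $n_\lambda$. For this loss, $k=k_\star$.*

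### 4.2 AGAM-SGD

**Theorem 2 (Q2).** *Suppose that $\mathbb E\exp(|y|^{1/C})<\infty$ for some $C$, and that $\mathbb E[y^i\mathrm{He}_{k_\star}(z_\star)]\ne0$ for some integer $i\ge1$. Fix $\beta\in(0,1)$. For every $b$ with at most one exception, every small enough $\omega\neq0$ of a suitable sign, and every large enough fixed $B$, AGAM-SGD with loss $(y-\hat y)^2/2$ learns with budget $n_1$.*

*In particular, it learns with budget $d$ whenever $y$ is a nonconstant polynomial of $z_\star$ plus independent noise satisfying the tail condition.*

### 4.3 Ungated Methods

Let $\mathcal F_t$ contain $\theta_1$ and all samples drawn before step $t$. A *linear method* has $B=1$ and iterates
$$\theta_t=\kappa_{t,0}\,\theta_1-\sum_{r<t}\kappa_{t,r}\,g_r ,$$
where $\kappa_{t,0}$ is deterministic and $\kappa_{t,r}$ is $\mathcal F_r$-measurable. The coefficients may depend on $d$ and even on $w_\star$. This covers heavy-ball, Nesterov and quasi-hyperbolic momentum with predetermined schedules, weight decay and iterate averaging. Holding $\theta$ fixed for several steps gives any batch size.

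**Theorem 3 (Q3).** *Let Assumption 1 hold, and let all $|\kappa_{t,r}|$ and $|\kappa_{t,0}|^{\pm1}$ be at most $\exp(d^{A})$ for a constant $A$. There is a constant $C$ such that, for $T\le d^{k-1}/\log^Cd$, w.o.p. $\max_{t\le T}|\alpha_t|=\tilde O(d^{-1/2})$.*

For $y=\mathrm{He}_j(z_\star)$ and the square loss of Theorem 2, linear methods therefore need $\tilde\Omega(d^{j-1})$ samples, while AGAM-SGD at $\beta=0.9$ needs $\tilde O(d)$.

### 4.4 The Slope and the Probe

**Theorem 4 (Q4).** *Let Assumption 1 hold, and fix $\beta$, $B$ and any gate of slope $\lambda$. There are constants $A,C$ such that the following hold w.o.p. when $T\ge d$ and $\eta\le(Td)^{-1/2}\log^{-A}d$.*

*(a) With the updated probe, if $k_\star\ge3$ and $T\le n_\lambda/\log^Cd$, then $\max_{t\le T}|\alpha_t|\le3\sqrt{\lambda/d}\,\log d$.*

*(b) With the stale probe, if $T\le\min\{d^{k-1},\,d^{k_\star+1}/\lambda^2\}/\log^Cd$, then $\max_{t\le T}|\alpha_t|\le3d^{-1/2}\log d$.*

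Up to logarithms, the step-size condition is that of Ben Arous et al. (2021). Within it, on the problem of Theorem 1 with $k_\star\ge3$, the updated probe reaches $d^{k_\star/2}$ while every stale gate in our class needs $d^{k_\star-1}$, up to logarithms. Part (b) concerns the stale-reference variant of AGAM. It does not cover TAM, which also changes the buffer.

## 5 CONCLUSION

In the single-index model, an alignment gate lowers the sample exponent where tuning linear momentum cannot. Centered at AGAM's Gaussian reference value, it reaches the statistical-query exponent.

The results are asymptotic and concern one neuron with Gaussian inputs. The sign of $\omega$ matters, since the opposite sign reverses the leading drift. When $k>k_\star$, the drift in Theorem 2 shrinks polynomially with $B$. We do not treat AGAM-Adam or AGAM-Lion, and we do not claim that this mechanism explains the reported benchmark gains.

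## A One-Sample Estimates

Put $v=(w_\star-\alpha w)/\sqrt{1-\alpha^2}$ and write $x=zw+\xi v+\chi$. Then $z_\star=\alpha z+\sqrt{1-\alpha^2}\,\xi$. The vector $\chi$ is standard Gaussian in $d-2$ dimensions and independent of the *scalars* $(z,\xi,y)$.

For $|\alpha|\le2/3$, the laws of $(z,z_\star,y)$ are mutually absolutely continuous and Lipschitz in $\alpha$ in total variation. By compactness, $\mathbb P_\alpha(|a|\ge c_0)\ge c_0$ for some $c_0\in(0,1)$.

For $f=f(z,y)$, let $\|f\|^2=\mathbb E_0f^2$ and
$$H_j(f)=\mathbb E_0[f\,\mathrm{He}_j(z)\mathrm{He}_{k_\star}(z_\star)]/j!.$$

**Lemma A.1.** *For $|\alpha|\le1/2$ and $p\ge1$, $|\mathbb E_\alpha[f\,\mathrm{He}_p(\xi)]|\le C_p\|f\|\,|\alpha|^{(k_\star-p)_+}$. If $p\le k_\star$, then*
$$\mathbb E_\alpha[f\,\mathrm{He}_p(\xi)]=\alpha^{k_\star-p}\big(H_{k_\star-p}(f)+O(|\alpha|\,\|f\|)\big).$$
*For odd $p$, both statements hold with $\xi^p$ in place of $\mathrm{He}_p(\xi)$. Moreover, $|\mathbb E_\alpha[a\xi]|\le C|\alpha|^{k-1}$.*

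*Proof.* The Hermite addition formula gives
$$\mathbb E_\alpha[\mathrm{He}_n(z)\mathrm{He}_m(z_\star)\mathrm{He}_p(\xi)]=\mathbf 1\{m=n+p\}\,m!\,\alpha^n(1-\alpha^2)^{p/2}.$$
The likelihood ratio of $(z,z_\star)$ times $\mathrm{He}_p(\xi)$ is square integrable under $\mathbb E_0$. Parseval's identity therefore yields
$$\mathbb E_\alpha[f\,\mathrm{He}_p(\xi)]=(1-\alpha^2)^{p/2}\sum_{n\ge0}\frac{\alpha^n}{n!}\,\mathbb E_0[f\,\mathrm{He}_n(z)\mathrm{He}_{n+p}(z_\star)].$$
The $n$th term is at most $\|f\||\alpha|^n\sqrt{(n+p)!/n!}$ in absolute value, and it vanishes if $n+p<k_\star$. For $f=a$ and $p=1$ it vanishes if $n+1<k$. Finally, an odd power $\xi^p$ is $\mathrm{He}_p(\xi)$ plus Hermite polynomials of lower odd degree. □

## B The Drift at a Frozen Parameter

Freeze $\theta$, with $|\alpha|\le1/2$. Take independent samples indexed by a lag $j\ge0$ and a batch position $i\le B$. Define
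$$G_j=\sum_ia_{ji}(\xi_{ji}v+\chi_{ji}),\qquad Y_j=\sum_ia_{ji}\xi_{ji},\qquad R_j^2=\sum_ia_{ji}^2,$$
$$M'=\sum_{j\ge1}\beta^jG_j,\qquad Y'=\sum_{j\ge1}\beta^jY_j,\qquad S^2=\sum_{j\ge0}\beta^{2j}R_j^2 .$$
The gate is $\gamma=\phi(\cos(G_0,G_0+M'))$ for the updated probe and $\gamma=\phi(\cos(G_0,M'))$ for the stale probe. Negating every $\chi$ preserves $\gamma$, so
$$\frac1B\,\mathbb E_\alpha[G_0+\gamma M']=D(\alpha)\,v,\qquad D(\alpha)=\mathbb E_\alpha[a\xi]+\frac1B\,\mathbb E_\alpha[\gamma Y'].$$
Put $P=Y_0/R_0$ and $Q=(Y_0+Y')/S$.

### B.1 Self-normalized moments

**Lemma B.1.** *Let $W$ be a product of $n$ factors from $\{P,Q,Y'\}$. Then $\mathbb E_\alpha|W|\le C_n$. If $n$ is odd and $F$ is a function of the residuals with $|F|\le1$, then $|\mathbb E_\alpha[FW]|\le C_n|\alpha|^{(k_\star-n)_+}$.*

*Proof.* Expand $W$ as a sum over $n$-tuples of samples. Each term is a monomial in the $\xi$'s, with a coefficient that depends only on the residuals.

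Fix a tuple with largest lag $j$. Let $E$ be the event that some sample outside the tuple, of lag at most $j/2$, has $|a|\ge c_0$. Then $\mathbb P(E^c)\le(1-c_0)^{j/2-n}$, and $S\ge c_0\beta^{j/2}$ on $E$. Since $|a_{0i}|\le R_0$ and $\beta^l|a_{li}|\le S$, the coefficient is bounded by
$$\big(\beta^{j/2}/c_0+\mathbf 1_{E^c}\big)\prod_{\text{tuple}}(1+|a|).$$
The first factor is independent of the tuple's samples, and its mean decays exponentially in $j$. There are at most $(B(j+1))^n$ tuples with largest lag $j$. Summing proves the first claim.

If $n$ is odd, some sample occurs with odd multiplicity $p\le n$. Condition on all other samples, apply Lemma A.1 to this one, and sum in the same way. □

### B.2 Drift expansions

Let $\varepsilon=\sqrt{\lambda/d}$ and $n_0=\lfloor(k_\star-1)/2\rfloor$. With $S_j^2=S^2-\beta^{2j}a_{j1}^2$, define
$$\Psi(u)=\Big(1+\frac{\beta}{2(1-\beta)}\Big)u+\frac u2\sum_{j\ge1}\beta^j\,\mathbb E_0\frac{R_0}{\sqrt{S_j^2+\beta^{2j}u^2}} .$$

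**Proposition B.2.** *Let $o(1)$ refer to the joint limit $\alpha\to0$, $d\to\infty$.*

*(a) For the updated probe and any gate of slope $\lambda$, $|D(\alpha)|\le C(|\alpha|+\varepsilon)^{k_\star-1}$.*

*(b) For AGAM-SGD,*
$$D(\alpha)=\alpha^{k_\star-1}\big(H_{k_\star-1}(\Psi(a))+o(1)\big)+O\big(\varepsilon(|\alpha|+\varepsilon)^{(k_\star-2)_+}\big).$$

*(c) For the gate of Theorem 1, with $B=1$ and $|a|$ constant, there are constants $h_n$ with $(-1)^nh_n>0$ such that*
$$D(\alpha)=\sum_{n=0}^{n_0}\big(h_nH_{k_\star-1-2n}(a)+o(1)\big)\,\alpha^{k_\star-1-2n}\varepsilon^{2n}+O(\varepsilon^{2n_0+2}).$$

*(d) For the stale probe and any gate of slope $\lambda$,*
$$|D(\alpha)|\le C|\alpha|^{k-1}+C\,\frac\lambda d\,(|\alpha|+d^{-1/2})^{k_\star-1}.$$

*Proof.* Consider the parts of $G_0/R_0$ and $(G_0+M')/S$ orthogonal to $v$. Given the scalars, they are standard Gaussian vectors with coordinatewise correlation $R_0/S$. Let $N_0,N_1$ be their norms and $c$ their cosine. The conditional law of $(N_0,N_1,c)$ depends only on the residuals. The updated cosine is exactly
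$$\Gamma\Big(\frac P{N_0},\frac Q{N_1},c\Big),\qquad \Gamma(p,q,c)=\frac{pq+c}{\sqrt{(1+p^2)(1+q^2)}} .$$
All derivatives of $\Gamma$ in $(p,q)$ are bounded. The function is even in $(p,q)$, and its quadratic part is $pq-c(p^2+q^2)/2$.

Let $\nu=\max(1,\sqrt d/N_0,\sqrt d/N_1)$. Each conditional moment of $\nu$ is bounded for large $d$. A derivative of $\lambda\Gamma$ of order $l\ge2$ in $(P,Q)$ is at most $C\lambda d^{-l/2}\nu^l\le C(\varepsilon\nu)^l$. A first derivative vanishes at the origin, so it is at most $C\varepsilon^2\nu^2(|P|+|Q|)$. The chain rule gives
$$|\partial^n_{(P,Q)}\gamma|\le C_n\,\varepsilon^n\nu^{2n}(1+|P|+|Q|)^n. \tag{1}$$

**(a)** Expand $\gamma$ in $(P,Q)$ at the origin through degree $m=(k_\star-2)_+$, and average over $(N_0,N_1,c)$. Odd degrees vanish. The coefficients of degree $n$ are functions of the residuals bounded by $C\varepsilon^n$. By Lemma B.1, they contribute $O(\varepsilon^n|\alpha|^{k_\star-1-n})$ to $\mathbb E_\alpha[\gamma Y']$. By (1), the remainder contributes $O(\varepsilon^{m+1})$. Lemma A.1 bounds $\mathbb E_\alpha[a\xi]$.

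**(b)** In the expansion of (a), the positive degrees and the remainder give the stated error. The degree-zero gate is $(1+c)/2$. Together with $\mathbb E_\alpha[a\xi]$, it contributes $\mathbb E_\alpha[\Psi_{\alpha,d}(a)\xi]$, where
$$\Psi_{\alpha,d}(u)=u+u\sum_{j\ge1}\beta^j\,\mathbb E_\alpha\big[\tfrac{1+c}2\,\big|\,a_{j1}=u\big].$$
The conditional mean of $c$ is $R_0/S+O(d^{-1/2})$, uniformly. As $\alpha\to0$, $(R_0,S_j)$ converges in law, because finitely many lags converge in total variation and lags beyond $J$ contribute $O(\beta^{2J})$ to $\mathbb ES_j^2$. Hence $\Psi_{\alpha,d}\to\Psi$ pointwise, with $|\Psi_{\alpha,d}(u)|\le|u|/(1-\beta)$. Apply Lemma A.1 and dominated convergence.

**(c)** The gate is scale invariant, so assume $|a|=1$ and put $\zeta_j=a_j\xi_j$. Then
$$R_0/S=\bar s,\qquad P=\zeta_0,\qquad Q=\bar s\sum_{j\ge0}\beta^j\zeta_j,$$
and $(N_0,N_1,c)$ is independent of the scalars. We have $N_0^2/d,\,N_1^2/d\to1$ in probability. The central limit theorem for a Gaussian sample correlation gives $\sqrt d(c-\bar s)\Rightarrow\mathcal N(0,\beta^4)$ (see Anonymous, 2027, Appendix F.4).

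Put $\varpi=\sqrt{1+\beta^4}$ if $\vartheta=1/2$, and $\varpi=1$ otherwise. Then
$$\lambda^{-n}\,\mathbb E\phi^{(n)}(c)\to f_n:=\varpi^{-n}\Phi^{(n)}(-\tau/\varpi).$$
Clearly $f_0>0$. For $n\ge1$, $f_n$ has the sign of $\mathrm{He}_{n-1}(\tau/\varpi)$. The zeros of $\mathrm{He}_m$ are at most $2\sqrt m$, and $\tau/\varpi\ge\sqrt{2k_\star}$. So $f_n>0$ for all $n\le n_0$.

Expand $\gamma$ through degree $2n_0+1$. By (1), the remainder contributes $O(\varepsilon^{2n_0+2})$. Since $\lambda\to\infty$, we have $\lambda d^{-l/2}=o(\varepsilon^l)$ for $l\ge3$. The averaged part of degree $2n$ is therefore
$$\varepsilon^{2n}\,\frac{f_n}{n!}\Big(PQ-\frac{\bar s}2(P^2+Q^2)\Big)^n,$$
plus a form of degree $2n$ with coefficients $o(\varepsilon^{2n})$. By Lemma B.1, that form contributes $o(\varepsilon^{2n})|\alpha|^{k_\star-1-2n}$.

Multiply the displayed power by $Y'$ and expand in the independent variables $\zeta_j$. The coefficients are absolutely summable. Those of the pure monomials $\zeta_j^{2n+1}$ sum to
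$$\Big(-\frac{\bar s^3}2\Big)^n\frac{\beta^{2n+1}}{1-\beta^{2n+1}} .$$
By Lemma A.1, $\mathbb E_\alpha\zeta_j^{2n+1}=\mathbb E_\alpha[a\xi^{2n+1}]=\alpha^{k_\star-1-2n}(H_{k_\star-1-2n}(a)+o(1))$. Every other monomial has an odd exponent at most $2n-1$, so its mean is $O(|\alpha|^{k_\star+1-2n})$. This proves (c) with
$$h_n=\mathbf 1\{n=0\}+\frac{f_n}{n!}\Big(-\frac{\bar s^3}2\Big)^n\frac{\beta^{2n+1}}{1-\beta^{2n+1}} .$$

**(d)** The stale cosine is $\Gamma(p,q,c)$ with $p=P/N_0$. Now $q$ is $Y'$ divided by the norm of the part of $M'$ orthogonal to $v$, and $c$ is the cosine between the orthogonal parts of $G_0$ and $M'$. The variables $P,N_0,c,M'$ are independent.

Every fixed $L^m$ norm of $c$ is $O(d^{-1/2})$. The same holds for $q$, by Lemma B.1 applied to the lags $j\ge1$. Since $|\partial_p^l\Gamma|\le C_l(|q|+|c|)$, each $\sup_p|\partial_p^n\gamma|$ with $n\ge1$ has $L^m$ norms $O(\lambda/\sqrt d)$.

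If $P$ were standard normal, $G_0$ would have a uniform direction in $w^\perp$. Then $\mathbb E[\gamma\mid M']$ would be a constant $\bar\gamma\in[0,1]$.

To compare with this case, use the addition formula. It writes $\mathrm{He}_n(P)$ as a combination of products $\prod_i\mathrm{He}_{p_i}(\xi_{0i})$ with $\sum_ip_i=n$, whose coefficients are bounded functions of the residuals. By Lemma A.1, the $n$th moment of $P$ is thus within $O(|\alpha|^{(k_\star-n)_+})$ of the normal moment. Expanding $\gamma$ in $p$ through degree $k_\star-1$, for both laws of $P$, gives
$$\big|\mathbb E_\alpha[\gamma Y']-\bar\gamma\,\mathbb E_\alpha Y'\big|\le C\frac\lambda{\sqrt d}\sum_{n=1}^{k_\star}d^{-n/2}|\alpha|^{k_\star-n}.$$
Finally, $|\mathbb E_\alpha Y'|+|\mathbb E_\alpha[a\xi]|\le C|\alpha|^{k-1}$. □

## C From the Frozen Drift to the Trajectory

Let $X_t=\langle\theta_t,w_\star\rangle$. W.o.p., $|X_1|\le d^{-1/2}\log d$.

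**Lemma C.1.** *Let $d\le T\le d^{O(1)}$ and $\delta:=\eta\sqrt{Td}\le\log^{-A}d$, with $A$ large enough. For either probe and any gate of slope at most $\sqrt d$, the following hold w.o.p., uniformly over $t_0\le t\le T$.*

*(a) $\|\theta_t\|=1+o(1)$ and $X_{t+1}-X_t=\tilde O(\eta)$.*

*(b) If $|\alpha_r|\le1/2$ for $t_0\le r<t$, then*
$$X_t-X_{t_0}=\eta\sum_{r=t_0}^{t-1}\frac{\sqrt{1-\alpha_r^2}}{\|\theta_r\|}D(\alpha_r)+o(d^{-1/2}).$$

*(c) If $|\alpha_r|\le1/2$ for $r<t$, then $\Pi\theta_t=\alpha_tw_\star+o(1)$.*

*Proof.* The logarithmic powers hidden below do not depend on $A$.

**Step 1: pathwise bounds.** Call a sample *good* if $|a|,|z|,|z_\star|\le\log^Cd$ and $\|x\|\le2\sqrt d$. For large $C$, all samples are good w.o.p.

While the samples are good and $\|\theta\|\in[1/2,2]$, we have $\|u_t\|=\tilde O(\sqrt d)$ and $\langle u_t,w_\star\rangle=\tilde O(1)$. Since $g_r\perp\theta_r$,
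$$\langle\theta_t,g_{t-j}\rangle=\langle\theta_t-\theta_{t-j},g_{t-j}\rangle=\tilde O(j\eta d).$$
Summing with weights at most $\beta^j$ gives $\|\theta_{t+1}\|^2-\|\theta_t\|^2=\tilde O(\eta^2d)$. By induction $\|\theta_t\|=1+\tilde O(\delta^2)$, which proves (a). As $\eta\le1/d$, one step changes $\|\theta\|$ and $\alpha$ by $\tilde O(\eta)$, and changes $\theta$ by $\tilde O(\eta\sqrt d)$.

**Step 2: coupling.** Let $L=\lceil\log^2d\rceil$ and $t'=t-L\ge1$. Condition on $\mathcal F_{t'}$, with all earlier samples good and $|\alpha_{t'}|\le1/2$. Let $e$ be a bounded $\mathcal F_{t'}$-measurable vector. W.o.p. $\langle e,u_t\rangle=\tilde O(1)$, because recent inputs have Gaussian projections and older ones carry a factor $\beta^L$.

Couple each sample at a step $r\in[t',t]$ to a sample of the model frozen at $\theta_{t'}$. Couple the triples $(z,z_\star,y)$ maximally. Obtain the two vectors $\chi$ by projecting one fresh Gaussian vector off $\mathrm{span}(w_r,w_\star)$ and off $\mathrm{span}(w_{t'},w_\star)$. The frozen samples are then i.i.d., and we complete them with independent older lags.

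All triples agree except with probability $\tilde O(\eta)$ plus a negligible term. The two projections differ by an operator of rank at most four and norm $\tilde O(\eta\sqrt d)$. So when the triples agree, the residuals coincide, and w.o.p. each vector $(\|\theta_{t'}\|/\|\theta_r\|)(x-zw_r)$ is within $\tilde O(\eta\sqrt d)$ of its frozen counterpart.

There are $\tilde O(1)$ frozen vectors in the window. By the Gaussian singular-value bound, w.o.p. every linear combination of them has norm at least $\sqrt d/2$ times the norm of its coefficients. The gradient and the windowed buffer therefore have *relative* error $\tilde O(\eta)$.

W.o.p. some sample of lag between $1$ and $L/2$ has $|a|\ge c_0$. The windowed buffer then has norm at least of order $\beta^{L/2}\sqrt d$, while older lags contribute $\tilde O(\beta^L\sqrt d)$. Up to negligible terms, the cosines thus differ by $\tilde O(\eta)$ and the gates by $\tilde O(\lambda\eta)$.

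Let $\Xi_t$ be $-\langle e,u_t\rangle$, clipped at a power of $\log d$ that is w.o.p. not reached. Since $\lambda\le\sqrt d$, we have shown, up to a negligible term,
$$\mathbb E[\Xi_t\mid\mathcal F_{t'}]=\frac{D(\alpha_{t'})}{\|\theta_{t'}\|}\langle e,v_{t'}\rangle+\tilde O(\eta\sqrt d). \tag{2}$$

**Step 3: summation.** Set $\Xi_t=0$ when the conditions at $t'$ fail. Within each residue class modulo $L+1$, the variables $\Xi_t-\mathbb E[\Xi_t\mid\mathcal F_{t-L}]$ are martingale differences of size $\tilde O(1)$. By Azuma's inequality, their sums over all time intervals are $\tilde O(\sqrt T)$ w.o.p. After multiplication by $\eta$, the total error against the main term of (2) is
$$\tilde O(\eta\sqrt T+\eta^2T\sqrt d)=\tilde O(\delta/\sqrt d)=o(d^{-1/2}).$$
Take $e=w_\star$. Shifting the time index by $L$ costs $\tilde O(\eta)$, because $D$ is bounded. This proves (b).

For (c), let $\theta^\perp=\theta-\langle\theta,w_\star\rangle w_\star$ and $h(\theta)=\cos(\theta^\perp,\theta_1^\perp)$. Near the trajectory $h$ has bounded first and second derivatives, so
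$$h(\theta_{t+1})-h(\theta_t)=-\eta\langle\nabla h(\theta_{t-L}),u_t\rangle+\tilde O(\eta^2d).$$
The gradient $\nabla h(\theta)$ is orthogonal to $\theta$ and $w_\star$, hence to $v$. With $e=\nabla h(\theta_{t-L})$, the main term of (2) vanishes. Thus $h(\theta_t)=1-o(1)$. Since $\theta_1^\perp=\theta_1+o(1)$, we get $\Pi\theta_t^\perp=o(1)$, which proves (c). □

**Lemma C.2.** *Suppose there are constants $K\ge1$, $c_1>0$ and $\alpha_0\in(0,1/4]$ such that, for large $d$,*
$$D(\alpha)\ge c_1\,\varepsilon^{(k_\star-2)_+}\alpha\qquad\text{for }K/\sqrt d\le\alpha\le\alpha_0. \tag{3}$$
*Then the method learns with budget $n_\lambda$.*

*Proof.* Put $\mu=c_1\varepsilon^{(k_\star-2)_+}$. The event $X_1\ge4K/\sqrt d$ has probability bounded away from zero. Work on this event and that of Lemma C.1.

Suppose $X_{t_0}\ge h$, where $4K/\sqrt d\le h\le\alpha_0/4$. Until $X$ reaches $2h$, induction on $t$ gives $\alpha_t\in[h/4,\alpha_0]$ and
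$$X_t\ge h-o(h)+(t-t_0)\,\eta\mu h/8 .$$
So $X$ reaches $2h$ within $1+16/(\eta\mu)$ steps, and reaches $\alpha_0/4$ within $O(\log d/(\eta\mu))$ steps. This is less than $T$, because $\eta\mu T\ge c_1\log^{3/2}d$.

Afterwards $X$ cannot descend from $\alpha_0/4$ to $\alpha_0/8$, since the drift in Lemma C.1(b) is positive on that range. Hence $\alpha_T\ge\alpha_\star:=\alpha_0/10$. By Lemma C.1(c), $\|\Pi\theta_t\|$ reaches $\alpha_\star/2$ no later than $|\alpha_t|$ reaches $\alpha_\star$. On any run, $\Pi\theta_t=\alpha_tw_\star+o(1)$ at that time. □

## D Proofs for the Gated Methods

Let $\sigma_j=\mathbb E[\sigma'(z)\mathrm{He}_j(z)]$. Then $\sigma_0=1-2\Phi(z_0)$, and $\sigma_j=2\,\mathrm{He}_{j-1}(z_0)\Phi'(z_0)$ for $j\ge1$. For small $z_0>0$, the signs of $\sigma_0,\dots,\sigma_{k_\star}$ are $-,+,+,-,-,+,+,\dots$. These coefficients are therefore nonzero, and $\sigma_j$ and $\sigma_{j-2}$ have opposite signs.

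### D.1 Proof of Theorem 1

The residual is $a=\omega\,\mathrm{sign}(y-b-\omega\sigma(z))\,\sigma'(z)$, so $|a|=|\omega|$ almost surely.

The function $J(b)=\mathbb E[\mathbf 1\{y>b\}\mathrm{He}_{k_\star}(z_\star)]$ is right-continuous. It is not identically zero, by the definition of $k_\star$, so it is nonzero on an open interval. Take $b$ in this interval and not an atom of $y$. By dominated convergence,
$$H_j(a)/\omega\to2J(b)\,\sigma_j/j!\qquad(\omega\to0).$$
For small $\omega\ne0$, the numbers $H_{k_\star-1-2n}(a)$ are thus nonzero and alternate in sign with $n$. In particular $k=k_\star$.

The constants $h_n$ also alternate. So all coefficients in Proposition B.2(c) have the same sign, and we choose the sign of $\omega$ to make them positive.

For $\alpha\ge K/\sqrt d\ge K\varepsilon^2$, the remainder is $O(1/K)$ times the term $n=n_0$. Take $K$ large and $\alpha_0$ small.

- If $k_\star$ is even, that term has order $\alpha\varepsilon^{k_\star-2}$.
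- If $k_\star\ge3$ is odd, the last two terms have order $\varepsilon^{k_\star-1}+\alpha^2\varepsilon^{k_\star-3}\ge2\alpha\varepsilon^{k_\star-2}$.
- If $k_\star=1$, $D$ is bounded below by a positive constant.

In each case (3) holds, and Lemma C.2 applies. □

### D.2 Proof of Theorem 2

Assumption 1 holds for $a=\omega(y-b-\omega\sigma(z))\sigma'(z)$. It suffices to show $H_{k_\star-1}(\Psi(a))>0$. Proposition B.2(b) then gives $D(\alpha)\ge c_1\alpha^{k_\star-1}$ on $[K/\sqrt d,\alpha_0]$, which implies (3).

**Odd powers of the residual.** Let $\mu_i=\mathbb E[y^i\mathrm{He}_{k_\star}(z_\star)]$, and let $i$ be the least index with $\mu_i\ne0$. Put $r=\lfloor i/2\rfloor$ and $M_n=H_{k_\star-1}(a^{2n+1})$. Since $(\sigma')^{2n+1}=\sigma'$, the binomial theorem gives $M_n=0$ for $n<r$, and
$$M_r=\frac{\omega^{2r+1}}{(k_\star-1)!}\big(\sigma_{k_\star-1}\,\bar\mu+O(\omega)\big),\qquad 
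\bar\mu=\begin{cases}\mu_i,&i\text{ odd},\\ \mu_{i+1}-(i+1)b\mu_i,&i\text{ even}.\end{cases}$$
For all $b$ but at most one, $\bar\mu\neq0$. For small $\omega\ne0$ of a suitable sign, we then have $(-1)^rM_r>0$.

**Large batches.** If $r=0$, then $\Psi(u)/u$ converges boundedly to a positive constant as $B\to\infty$, and we are done.

Let $r\ge1$ and $V=\mathbb E_0a^2$. The event $R_0^2\ge BV/2$ fails with probability exponentially small in $B$, and the ratio in $\Psi$ is always at most one. On this event $S_j^2\ge R_0^2\ge BV/2$. For $q\ge0$,
$$\Big|(1+q)^{-1/2}-\sum_{n\le r}\tbinom{-1/2}nq^n\Big|\le q^{r+1}.$$
Apply this with $q=\beta^{2j}u^2/S_j^2$. Under $H_{k_\star-1}$, the terms $n<r$ and the linear part of $\Psi$ vanish. The remainder contributes $O(B^{-r-1})$. The law of large numbers and bounded convergence give
$$B^rH_{k_\star-1}(\Psi(a))\to\frac12\binom{-1/2}r\frac{\bar s^{\,2r+1}}{V^r}\,\frac{\beta^{2r+1}}{1-\beta^{2r+1}}\,M_r>0 .$$

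**Polynomial links.** The following fact is known (Lee et al., 2024), and we include a proof. Let $p$ be the link.

If $p$ is not even, then for odd $i$,
$$\mathbb E[p(z)^iz]=\int_0^\infty z\big(p(z)^i-p(-z)^i\big)\Phi'(z)\,dz .$$
Beyond a fixed point, the bracket has constant sign and absolute value at least $\frac12|p(z)-p(-z)|\,|p(z)|^{i-1}$. As $i\to\infty$, this tail outgrows the $O(C^i)$ contribution of the rest. So some power of $p$ correlates with $\mathrm{He}_1$.

If $p$ is even, then $\mathbb E[z_\star\mid y]=0$. The same tail comparison gives $\mathbb E[p^i\mathrm{He}_2]>0$ for large even $i$.

In both cases, the least power with a nonzero coefficient keeps that coefficient when independent noise is added. Hence $k_\star\le2$ and the moment hypothesis holds. □

### D.3 Proof of Theorem 4

Let $\rho$ be the claimed bound on the overlap, and put $\mu=\sup_{|\alpha|\le\rho}|D(\alpha)|$. Up to and including the first time that $|\alpha_t|>\rho$, Lemma C.1 gives
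$$|X_t|\le\rho/3+o(\rho)+2\delta\mu\sqrt{T/d}.$$
By Proposition B.2(a) or (d), the bound on $T$ ensures $\mu\sqrt{T/d}\le\rho$ when $C$ is large. Since $\delta\to0$ and $\|\theta_t\|\to1$, no such time exists. □

## E Proof for the Ungated Methods

We prove Theorem 3. Let $\Lambda\ge\log d$ be a power of $\log d$, to be fixed in Step 1. Put $\rho=4\Lambda/\sqrt d$. By Lemma A.1, we can choose $C$ so that $|\mathbb E_\alpha[a\xi]|\le T^{-1/2}$ for $|\alpha|\le\rho$.

Let $t_\dagger$ be the first time that $|\alpha_t|>\rho$ or $\|\theta_t\|<|\kappa_{t,0}|/2$. Fix $t\le T$. For $r,n<t$, define $G_r=a_r(x_r-z_rw_r)$ and
$$b_r=\frac{\kappa_{t,r}\mathbf 1\{r<t_\dagger\}}{\kappa_{t,0}\|\theta_r\|},\qquad Z_n=\theta_1+\sum_{r\le n}b_rG_r,\qquad V_n=\frac1d+\sum_{r\le n}b_r^2a_r^2 .$$
Terms with $r\ge t_\dagger$ are zero. Each $b_r$ is $\mathcal F_r$-measurable, and $|b_r|\le2\exp(3d^A)$. If $t_\dagger\ge t$, then $\theta_t=\kappa_{t,0}Z_{t-1}$.

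**Step 1: a self-normalized bound.** Let $e_r$ be $\mathcal F_r$-measurable with $\|e_r\|\le1$, and put $\Upsilon_r=\langle e_r,G_r\rangle$. We claim that w.o.p.
$$\Big|\sum_{r\le n}b_r\Upsilon_r\Big|\le\Lambda\sqrt{V_n}\qquad\text{for all }n<t. \tag{4}$$
For $r<t_\dagger$ we have $|\mathbb E[\Upsilon_r\mid\mathcal F_r]|\le T^{-1/2}$, and w.o.p. $|\Upsilon_r|\le|a_r|\log d=\tilde O(1)$.

Let $L=\log^2d$. For $h=2^j/\sqrt d$ with $j\ge0$, put $q_r=\min(b_r^2/h^2,1)$ and $W_n(h)=\sum_{r\le n}q_r$. Polynomially many values of $j$ suffice to reach $W_n(h)\le L$. For all these values, the following hold w.o.p.

- If $W_n(h)\le L$, the terms with $|b_r|\le h$ sum to $\tilde O(h)$. Their martingale part is bounded by Freedman's inequality after truncation. Their drift is at most $h\sqrt L$ by Cauchy–Schwarz.
- If $W_n(h)\ge L/4$, then $V_n\ge h^2$. Indeed, $\exp\big(c_0^3W_n/2-\sum_{r\le n}q_r\min(a_r^2,1)\big)$ is a supermartingale, so w.o.p. this sum is at least one.

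Choose the least $h$ with $W_n(h)\le L$. Either $h^2=1/d$, or $W_n(h)\ge W_n(h/2)/4>L/4$. In both cases $h^2\le V_n$.

At most $L$ terms have $|b_r|>h$. By Cauchy–Schwarz they sum to at most $\sqrt{LV_n}\log d$. This proves (4), with $\Lambda$ independent of the choice of $C$.

**Step 2: the norm.** W.o.p. $da_r^2/2\le\|G_r\|^2\le2da_r^2$ for all $r$. Hence
$$U_n:=1+\sum_{r\le n}b_r^2\|G_r\|^2\in[\,dV_n/2,\ 2dV_n\,].$$
We have $\|Z_n\|^2=U_n+2\sum_{r\le n}b_r\langle Z_{r-1},G_r\rangle$. Apply (4) with $e_r=Z_{r-1}\mathbf 1\{\|Z_{r-1}\|\le2^j\}/2^j$, for the polynomially many relevant $j\ge0$. With $Z_n^*=\max_{0\le r\le n}\|Z_r\|$, this gives
$$\big|\|Z_n\|^2-U_n\big|\le4\Lambda Z_n^*\sqrt{V_n}.$$
Since $V_n$ is nondecreasing, $(Z_n^*)^2\le2dV_n+4\Lambda Z_n^*\sqrt{V_n}$. Thus $Z_n^*\le2\sqrt{dV_n}$ for large $d$. Substituting back yields $\|Z_n\|^2\ge dV_n/4\ge1/4$.

**Step 3: the overlap.** With $e_r=w_\star$, (4) gives
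$$|\langle Z_n,w_\star\rangle|\le d^{-1/2}\log d+\Lambda\sqrt{V_n}\le2\Lambda\sqrt{V_n}\le\rho\|Z_n\| .$$
Taking $n=t-1$ shows that $t_\dagger\ne t$ w.o.p. A union bound over $t\le T$ completes the proof. □
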